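# The Complexity of Finding the Optimal Outcome of an Unknown Acyclic CP-Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Conditional Preference Network (CP-net) is often elicited only in order to recommend its best outcome. With $n$ binary attributes, that outcome consists of $n$ bits and can be verified with $n$ comparisons, so one might expect finding it to be cheaper than learning the network. This article examines the question for acyclic CP-nets of indegree at most $k$ and membership queries over swaps. For $1\le k\le\frac1{20}\log_2 n$, we show that both tasks have randomized query complexity $\Theta(n2^k\log n)$. For deterministic algorithms and every $k\ge1$, we prove a lower bound of $\Omega(n\min\{n,2^k\log n\})$. This is tight up to a factor of $k$, the same factor that is open for universal sets. Without an indegree bound the two tasks separate: learning is exponential, while the best outcome costs $\Theta(n^2)$ queries.

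## 1 Introduction

Preference elicitation may aim at a complete model of a user, or at just enough information to make a recommendation. CP-nets [2] are a standard qualitative model for both purposes. They state which value of each attribute is preferred, given the values of its parent attributes. An acyclic CP-net has a unique best outcome, which is easy to compute once the network is known.

Alanazi, Mouhoub and Zilles [1] studied how to learn an acyclic CP-net from membership queries over swaps, that is, from comparisons of outcomes that differ in one attribute. Their algorithms use $O(nk2^k\log n)$ queries for $n$ binary attributes and indegree at most $k$. They showed this to be nearly optimal by bounding the teaching dimension in terms of universal sets.

We ask how much of this cost remains if only the best outcome is wanted. That outcome depends on just one row of each preference table. If a topological order is known, it can be found with $n$ queries. Even without the order it can be described by $n$ bits and verified by $n$ queries. Hence neither counting the possible outputs nor bounding the size of teaching sets can give a superlinear lower bound.

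Nevertheless, essentially the whole cost remains for small indegree. This article contributes the following results.

(a) Finding the best outcome of a tree CP-net requires $\Omega(n\log n)$ queries, even with randomization. Thus, for every fixed $k\ge1$, learning the entire network with the algorithms of [1] is an optimal way of finding its best outcome, up to a constant factor.

(b) For $1\le k\le\frac1{20}\log_2 n$, finding the best outcome and learning the network both have randomized complexity $\Theta(n2^k\log n)$, with absolute constants.

(c) For every $k\ge1$, deterministic algorithms need $\Omega(n\min\{n,2^k\log n\})$ queries. We also prove a lower bound directly in terms of universal sets.

(d) For $k\ge2\log_2 n$, the complexity is $\Theta(n^2)$, with or without randomization.

## 2 Related Work

### 2.1 Learning and Elicitation

Koriche and Zanuttini [3] introduced exact learning of CP-nets from membership and equivalence queries. Learning from membership queries alone is treated in [4] and [1]. The upper bounds in Section 4 adapt the method of [1], which combines universal sets with Damaschke's binary search for relevant variables [5]. These works require the whole network to be identified, so their lower bounds do not apply to our problem.

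Blum et al. [6] compared learning with finding an optimal solution in a different setting, that of combinatorial auctions. We know of no such comparison for CP-nets.

### 2.2 Fixed Points and Sinks

The best outcome of an acyclic binary CP-net is the fixed point of an acyclic Boolean network. Robert's theorem [7] gives the upper bound $n^2$. Aracena et al. [8] showed that a *fixed* sequence of single-variable updates needs length $(1-o(1))n^2$ to reach the fixed point of every acyclic network. Their bound already holds for paths, where $O(n\log n)$ adaptive queries suffice, so it does not carry over to our model.

Weber and Widmer [9] studied Matoušek-type unique sink orientations, which correspond to acyclic CP-nets whose tables are affine over $\mathbb F_2$. They proved that deterministic sink-finding takes exactly $n$ vertex evaluations. A vertex evaluation answers all $n$ swaps at one outcome, and their theorem yields only a linear lower bound for single swaps.

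### 2.3 Lower Bound Techniques

Our hard tree CP-nets consist of hidden paths, and resemble hard instances for the communication complexity of connectivity. For that problem, Zhang [10] proved $\Omega(n\log n)$ bounds for protocols that are nondeterministic, have polynomially small error, or use a constant number of rounds. We need constant error and unrestricted adaptivity, in a more limited query model, and use a different argument.

Three ingredients of our proofs are familiar. Lemma 2 resamples one coordinate, as in the method of exchangeable pairs [11]. Lemma 3 is an averaged form of the pigeonhole argument behind the lower bound for universal sets [12]. The labels in Section 5.2 come from a random linear code, used in the manner of a small-bias space [13].

## 3 Background

### 3.1 CP-Nets and Optimal Outcomes

Let $V$ be a set of $n$ binary variables. An *outcome* is a vector $x\in\{0,1\}^V$. A complete CP-net assigns to every $v\in V$ a parent set $Pa(v)\subseteq V\setminus\{v\}$ and a function $f_v$ on outcomes that depends only on $Pa(v)$. We say that $v$ *prefers* the value $f_v(x)$ in the context $x$. The CP-net is *acyclic* if its parent relation is acyclic, and *$k$-bounded* if all parent sets have size at most $k$. Acyclic $1$-bounded CP-nets are called *tree CP-nets*.

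All CP-nets below are binary, complete and acyclic. The *optimal outcome* of such a CP-net is the unique $z$ with $f_v(z)=z[v]$ for all $v$. It is preferred to every other outcome [2].

A membership query over a swap compares an outcome $x$ with the outcome obtained by flipping a variable $v$. We write it as $(v,x)$, call it a *query on $v$*, and take its answer to be $f_v(x)$.

### 3.2 Query Complexity

**Definition 1.** $\mathrm{Opt}_{\rm det}(n,k)$ is the smallest worst-case number of queries with which a deterministic algorithm finds the optimal outcome of every $k$-bounded CP-net on $V$. $\mathrm{Opt}_{\rm rand}(n,k)$ is the analogue for randomized algorithms that succeed with probability at least $2/3$ on every such CP-net. $\mathrm{Learn}_{\rm det}$ and $\mathrm{Learn}_{\rm rand}$ are defined likewise for the task of identifying all the functions $f_v$.

These quantities are nondecreasing in $k$, and $\mathrm{Opt}\le\mathrm{Learn}$ in either model. They are at least $n$, since each of the $2^n$ outcomes can be optimal.

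**Definition 2.** A subset of $\{0,1\}^t$ is *$(t,k)$-universal* if its projection onto any $k$ coordinates is all of $\{0,1\}^k$. The smallest size of such a set is denoted by $U(t,k)$.

A random choice gives $U(t,k)=O(k2^k\log t)$. For $2\le k\le t/2$, the known lower bound is $\Omega(2^k\log t)$ [12].

Logarithms are binary, all implied constants are absolute, and $n$ is assumed to exceed a suitable absolute constant. The following theorem collects our main results.

**Theorem 1.** *Let $1\le k\le n-1$.*

1. *If $k\le\frac1{20}\log n$, then $\mathrm{Opt}_{\rm rand}(n,k)$ and $\mathrm{Learn}_{\rm rand}(n,k)$ are both $\Theta(n2^k\log n)$.*
2. *If $k\ge2\log n$, then $\mathrm{Opt}_{\rm rand}(n,k)=\Theta(n^2)$.*
3. *$\mathrm{Opt}_{\rm det}(n,k)$ is $\Omega(n\min\{n,2^k\log n\})$ and $O(n\min\{n,k2^k\log n\})$.*

For comparison, $\mathrm{Learn}_{\rm det}(n,n-1)=n2^{n-1}$ [1]. Section 4 proves the upper bounds, and Sections 5 and 6 prove the lower bounds.

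## 4 Finding the Optimal Outcome with Membership Queries

**Algorithm 1.** The input is a set $S_v$ of outcomes for each $v$. Ask $(v,x)$ for all $v$ and all $x\in S_v$, and set $P_v=\emptyset$.

1. While some $S_v$ contains two outcomes that agree on $P_v$ but differ under $f_v$, consider a shortest sequence of flips between them. Find by binary search a flip that changes $f_v$, and add the flipped variable to $P_v$.
2. Let $g_v(x)$ be the common value of $f_v$ on the members of $S_v$ that agree with $x$ on $P_v$, or $0$ if there are none. Compute the optimal outcome $y$ of the CP-net given by the functions $g_v$.
3. Ask $(v,y)$ for all $v$. If $y$ is optimal, output it. Otherwise add $y$ to every $S_v$ and return to Step 1.

We always have $P_v\subseteq Pa(v)$. Hence the CP-net in Step 2 is acyclic, and Step 1 uses at most $nk\lceil\log n\rceil$ queries in total.

**Proposition 1.**

1. *$\mathrm{Opt}_{\rm det}(n,k)\le n^2$* [7].
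2. *$\mathrm{Learn}_{\rm det}(n,k)\le nU(n-1,k)+nk\lceil\log n\rceil$* [1].
3. *If $2^k\le n$, then $\mathrm{Learn}_{\rm rand}(n,k)=O(n2^k\log n)$ and $\mathrm{Opt}_{\rm rand}(n,k)=O(n2^k\log(2n/2^k))$.*

*Proof.* For (1), start from any $x$ and replace it $n$ times by $(f_v(x))_{v\in V}$. After $i$ rounds, the first $i$ variables of a topological order have their optimal values.

Say that $S_v$ *covers* $x$ if one of its members agrees with $x$ on $Pa(v)$. In that case $g_v(x)=f_v(x)$. So Steps 1 and 2 identify the network if every $S_v$ covers every outcome. Universal sets achieve this, proving (2). Sets of $\lceil2^k\ln(3n2^k)\rceil$ uniformly random outcomes achieve it with probability at least $2/3$, proving the first part of (3).

Now start with $\lceil2^k\ln(n/2^k)\rceil$ random outcomes per variable. In expectation, at most $2^k$ of the sets $S_v$ fail to cover $z$. Suppose $y\ne z$ in Step 3, and let $v$ be the first variable in a topological order on which they differ. Then $y$ and $z$ agree on $Pa(v)$, and $g_v(y)\ne f_v(y)$. So $S_v$ did not cover $z$, but does so once $y$ is added. Step 3 therefore runs at most $2^k+1$ times in expectation. Since $k\log n=O(2^k\log(2n/2^k))$, Markov's inequality completes the proof. ∎

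## 5 The Complexity of Randomized Search

Each proof in this section gives a distribution over CP-nets on which every deterministic algorithm with too few queries succeeds with probability less than $2/3$. By averaging, this bounds $\mathrm{Opt}_{\rm rand}$ from below.

### 5.1 Tree CP-Nets

**Theorem 2.** $\mathrm{Opt}_{\rm rand}(n,1)=\Omega(n\log n)$.

We will show that the optimal values of a variable and of its parent become predictable at nearly the same time. The order of a successful algorithm's queries therefore discloses $\Omega(\log n)$ bits about each of linearly many parents.

Fix $t=2\lceil\sqrt n/2\rceil$ root variables, half preferring $0$ and half preferring $1$. Let $W$ be the set of the other variables. A *path system* is an injective map $p:W\to V$ without cycles. It partitions $V$ into $t$ paths that start at the roots, and it defines a tree CP-net by $f_v(x)=x[p(v)]$ for $v\in W$. We choose $p$ uniformly. There are at least $|W|!$ path systems.

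The *colour* of $v$ is $\chi(v)=2z[v]-1$, which is constant along each path. Let $\Lambda$ be the set of last variables of the $t$ paths. For $v\in W$, let $\Lambda_v$ be the set of last variables after $v$ and its descendants have been deleted. Thus $\Lambda_v$ arises from $\Lambda$ by replacing one element with $p(v)$. The set $\Lambda_v$ and its colours are determined by the parents of the variables other than $v$.

Fix a deterministic algorithm. After $\tau$ queries, let $C_\tau(v)$ be the set of all $u$ such that every query $(v,x)$ so far was answered with $x[u]$. Put $d_\tau(v)=|C_\tau(v)\cap\Lambda|$. When $d_\tau(v)>0$, let $\mu_\tau(v)$ be the mean colour of $C_\tau(v)\cap\Lambda$.

**Lemma 1.** *Let $v\in W$. Conditioned on the parents of all other variables and on the first $\tau$ answers, $p(v)$ is uniform on $C_\tau(v)\cap\Lambda_v$.*

*Proof.* A choice of $p(v)$ completes the other parents to a path system exactly when it lies in $\Lambda_v$. A path system $p'$ produces the same first $\tau$ answers as $p$ exactly when $p'(u)\in C_\tau(u)$ for all $u\in W$. ∎

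**Lemma 2.** *For every $\tau$ and every integer $H\ge1$,*
$$\mathbb E\sum_v\big(\mu_\tau(v)-\mu_\tau(p(v))\big)^2\le4t+\frac{112\,n}{H},$$
*where the sum ranges over all $v\in W$ with $p(v)\in W$ and $d_\tau(v),d_\tau(p(v))\ge2H$.*

*Proof.* Choose $h$ uniformly from $\{H+1,\dots,2H\}$, independently of $p$. For $L\subseteq V$, call $u\in W$ *$L$-wide* if $|C_\tau(u)\cap L|\ge h$, and in that case let $\mu(u,L)$ be the mean colour of $C_\tau(u)\cap L$. If $v$ is $L$-wide and has a nearest $L$-wide proper descendant $u$, define
$$X(v,L)=\big(\mu(v,L)-\mu(u,L)\big)\big(\chi(v)-\mu(v,L)\big).$$
Otherwise let $X(v,L)=0$. Note that $|X(v,L)|\le4$.

Condition on $h$ and on the data in Lemma 1. Then everything in $X(v,\Lambda_v)$ is determined except $\chi(v)=\chi(p(v))$, whose conditional mean is $\mu(v,\Lambda_v)$. Hence
$$\mathbb E\,X(v,\Lambda_v)=0.\tag{1}$$

Next we replace $\Lambda_v$ by $\Lambda$. Call $u$ *critical* if $d_\tau(u)\in\{h-1,h\}$, which has probability at most $2/H$. Only a critical variable can be wide for exactly one of $\Lambda$ and $\Lambda_v$.

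Call $v$ *stable* if it is wide for neither set, or if it is wide for both and has the same nearest wide proper descendant (or none) for both. Suppose $v$ is neither stable nor critical. Then $v$ is wide for both sets. Its nearest proper descendant $u$ that is wide for at least one of them is critical, and $v$ is the nearest $\Lambda$-wide proper ancestor of $u$. So there are at most twice as many unstable variables as critical ones, and at most $4n/H$ in expectation.

Deleting one element from a set of more than $H$ variables changes its mean colour by at most $2/H$. For stable $v$, each mean occurring in $X$ therefore changes by at most $4/H$, and $|X(v,\Lambda)-X(v,\Lambda_v)|\le24/H$. Together with (1), this gives
$$\Big|\mathbb E\sum_{v\in W}X(v,\Lambda)\Big|\le8\cdot\frac{4n}H+\frac{24n}H=\frac{56n}{H}.\tag{2}$$

Finally, let $v$ and $u$ be consecutive $\Lambda$-wide variables on a path of colour $\chi$, with $u$ the descendant. Then
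$$(\mu_\tau(v)-\mu_\tau(u))^2=(\chi-\mu_\tau(u))^2-(\chi-\mu_\tau(v))^2-2X(v,\Lambda).$$
Sum this over all such pairs. The first two terms on the right telescope to at most $4$ per path. Every pair in the statement is among those summed, so (2) proves the lemma. ∎

*Proof of Theorem 2.* Let $Q=\lfloor n\log n/100\rfloor$, and consider an algorithm with at most $Q-n$ queries. Extend it to query every variable at the outcome it outputs, and pad it to exactly $Q$ queries. Put
$$c=\lfloor\tfrac18\log n\rfloor,\qquad H=\lceil n^{1/4}\rceil,\qquad J=\lceil n^{1/8}\rceil.$$
Divide the run into $J$ fixed intervals of at most $\lceil Q/J\rceil$ queries each.

Call $v\in W$ *quiet* if it is queried at most $c$ times and $d_Q(v)\ge2H$. At most $Q/(c+1)\le0.08n$ variables are queried more than $c$ times. Once the parents of all variables other than $v$ are fixed, the run is determined by the answers to the queries on $v$. So at most $2^c$ runs contain at most $c$ such queries. Each run arises from $|C_Q(v)\cap\Lambda_v|\le d_Q(v)+1$ of the $t$ possible values of $p(v)$. Hence the probability that $v$ is queried at most $c$ times without being quiet is at most $2^c\cdot2H/t=o(1)$.

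Call $v$ *good* if $v$ and $p(v)$ are quiet and
$$|\mu_\tau(v)-\mu_\tau(p(v))|<\frac1{2c}$$
at all $J+1$ endpoints $\tau$ of the intervals. Since $d_\tau$ is nonincreasing in $\tau$, Lemma 2 bounds the expected number of quiet pairs violating this condition by $(J+1)\cdot4c^2\cdot O(n^{3/4})=o(n)$. As $p$ is injective, at least $n/2$ variables are good with probability $1-o(1)$.

Suppose that the output is $z$ and that $v$ is good. We have $\mu_0(v)=0$. The query $(v,z)$ leaves only one colour in $C_Q(v)$, so $|\mu_Q(v)|=1$. The value $\mu_\tau(v)$ changes only when $v$ is queried. It therefore changes by at least $1/c$ across some interval in which $v$ is queried. Since $v$ is good, $\mu_\tau(p(v))$ also changes across that interval, so $p(v)$ is queried in it too. Thus $p(v)$ belongs to a list of at most $c\lceil Q/J\rceil\le n^{9/10}$ variables, and this list is determined by the answers.

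A path system with a correct output and at least $n/2$ good variables can now be specified by the answers, the set of good variables, and the parents. The number of such path systems is at most
$$2^Q\cdot2^n\cdot n^{|W|-n/20}.$$
Since $|W|!\ge n^{|W|}2^{-O(n)}$, they form a fraction $o(1)$ of all path systems. So the algorithm succeeds with probability $o(1)$. ∎

### 5.2 Bounded Acyclic CP-Nets

**Theorem 3.** *If $2\le k\le\frac1{20}\log n$, then $\mathrm{Opt}_{\rm rand}(n,k)=\Omega(n2^k\log n)$.*

The hard CP-nets contain a known circuit that passes through a sequence of states. Its transitions are altered by hidden links, which we call detours. Most detours belong to states that never occur, so discovering one says little. Learning a state lets the algorithm search for the relevant detours, but that search costs linearly many queries.

Let $w$ be the power of two with $n^{1/20}\le w<2n^{1/20}$. The set of *states* is the $\mathbb F_2$-vector space $\Sigma=\{0,1\}^{k-2}\times\{0,1\}^{\log w}$. Put
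$$R=|\Sigma|=2^{k-2}w,\qquad d=R\log R,\qquad q=\frac{2^k\log w}{1000}.$$
Then $w\le R\le w^2$ and $q=o(R)$, and $d$ is the dimension of $\Sigma^R$.

**Definition 3.** A *register* consists of $k-2$ *index* variables and one *flag* variable for each state. It *shows* the state $\sigma=(s,\alpha)$ if its index variables spell $s$ and the flag $\sigma$ is its only flag with value $1$.

For each $\beta\ne\alpha$, there is a *lock for $\sigma$* on the register. It is the condition that the index variables spell $s$, the flag $(s,\alpha)$ is $1$, and the flag $(s,\beta)$ is $0$.

The state $\sigma$ of a register is *fresh for $v$* if some lock for $\sigma$ on that register is satisfied by none of the queries on $v$ asked so far.

A lock involves $k$ variables. It holds when the register shows its state. It fails when the register shows another state or all flags are $0$.

**Lemma 3.** *If $v$ has been queried at most $q$ times, then at least $99\%$ of the states of any register are fresh for $v$.*

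*Proof.* Let $q_s$ be the number of queries on $v$ in which the index variables spell $s$. According to their values in these queries, the $w$ flags $(s,\alpha)$ fall into at most $2^{q_s}$ classes. A flag that shares its class with another one gives a fresh state. So at most
$$\min\{w,2^{q_s}\}\le\sqrt w+\frac{2wq_s}{\log w}$$
of these states are not fresh. Summing over $s$ and dividing by $R$ gives at most $w^{-1/2}+0.008\le0.01$. ∎

**The known part.** A Boolean gate with at most two inputs is represented by a variable that prefers the value of the gate. We use the following components.

- There are $\lfloor n/(10R)\rfloor$ registers called *relays*. Let $A$ be the set of all their flags. The $i$th index variable of a relay computes the disjunction of its flags $(s,\alpha)$ with $s_i=1$. Thus, in the optimal outcome, a relay with exactly one flag equal to $1$ shows the state of that flag.
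- There are *blocks* $B_1,\dots,B_R$ of $M$ variables each, where $M$ is the largest multiple of $30d$ with $RM\le n/10$. Each block variable $b$ has a *label* $\lambda(b)\in\Sigma^R$. The labels come from a list of $30d$ vectors, whose entries are used equally often in each block. The list is chosen so that every nonzero linear functional on $\Sigma^R$ equals $1$ on at least a third of it. By Hoeffding's inequality, a random list fails with probability at most $2^de^{-5d/3}<1$.
- There are registers $Y_1,\dots,Y_R$. Gates make $Y_i$ show the state $\sum_{j<i}\sum_{b\in B_j}z[b]\,\lambda(b)_i$ in the optimal outcome.

A relay needs at most $3R$ variables if the disjunction of the flags $(s,\cdot)$ is computed once for each $s$. For the registers $Y_i$, first compute in each block the parity of the variables that share a list entry. This takes at most $RM$ gates, and the rest takes $O(d^2R)=o(n)$ gates. Altogether we use at most $n/2+o(n)$ variables. The remaining ones prefer $0$ unconditionally.

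**The hidden part.** A *detour* consists of

- a *stage* $j\in\{1,\dots,R\}$, a *state* $\sigma$, and a first lock, for $\sigma$ on $Y_j$;
- a flag $a\in A$, and a second lock, for the state of $a$ on the relay containing $a$;
- a variable $b\in B_j$.

If the detour is *present*, then $a$ prefers $1$ exactly when the first lock holds, and $b$ prefers $1$ exactly when the second lock holds. All other variables of $A$ and of the blocks prefer $0$. Each detour is present independently with probability $\theta=5d/(|A|M)$.

The expected number of present detours is $K\le5dR^2w^2=O(w^8\log w)$. The probability that two of them share a relay or a block variable is at most
$$\frac{K^2R}{|A|}+\frac{K^2}{RM}=O\Big(\frac{w^{18}\log^2w}{n}\Big)=o(1).$$
If there is no such collision, we have defined a $k$-bounded CP-net. It is acyclic: list $Y_1$, the relays used at stage $1$, $B_1$, $Y_2$, and so on, inserting the gates where they are needed. In its optimal outcome, $Y_i$ shows the state $\sigma_i$ given recursively by
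$$\sigma_i=\sum_{j<i}\ \sum_{\substack{\text{present detours with}\\ \text{stage }j\text{ and state }\sigma_j}}\lambda(b)_i,\tag{3}$$
where $b$ denotes the block variable of the detour.

To preserve independence, we do not condition on the absence of collisions, and we define $\sigma_i$ by (3) in all cases. A query $(v,x)$ *inspects* a detour if $v=a$ and $x$ satisfies the first lock, or if $v=b$ and $x$ satisfies the second. A query on a variable in $A$ or in a block is answered with $1$ exactly when it inspects a present detour. Other queries are answered from the known part. Without collisions, these are the correct answers.

**Phases.** Fix a deterministic algorithm with at most $Q=10^{-4}q\min\{|A|,RM\}$ queries. Note that $Q=\Omega(n2^k\log n)$. Call a variable *busy* once it has been queried more than $q$ times. Call a block *exhausted* once $M/10$ of its variables are busy. At most $10^{-4}|A|$ variables ever become busy, and at most $R/1000$ blocks become exhausted. Stage $j$ is *usable* if $B_j$ is not exhausted and the state $\sigma_j$ of $Y_j$ is fresh for at least three quarters of the variables in $A$.

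We follow the run with a pointer, initially at the usable stage $1$. A *phase* with the pointer at $j$ ends after $|A|/4$ queries, when $B_j$ becomes exhausted, or when the algorithm stops, whichever comes first. Unless the algorithm has stopped, the pointer then advances one stage at a time until it reaches a usable stage or stage $R$. If it reaches $R$, we count the run as a success.

A detour is *exposed* once it has been inspected or the pointer has left its stage. The *history* records which exposed detours are present. Which detours are exposed next depends only on the history. So, given the history, the unexposed detours are still present independently with probability $\theta$.

**Lemma 4.** *Consider the end of a phase with the pointer at $j<R$. Given the history, each value of $(\sigma_{j+1},\dots,\sigma_R)$ has probability at most $2R^{-(R-j)}$.*

*Proof.* The history determines $\sigma_j$. Let $\mathcal D$ be the set of unexposed detours with stage $j$ and state $\sigma_j$. Let $\xi\in\Sigma^R$ be the sum of $\lambda(b)$ over the present members of $\mathcal D$.

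Let $\varphi$ be a nonzero linear functional on $\Sigma^R$. At least $M/3-M/10=7M/30$ variables $b\in B_j$ satisfy $\varphi(\lambda(b))=1$ and are not busy. The phase had at most $|A|/4$ queries, so $\sigma_j$ is still fresh for at least half of the flags $a\in A$. For each of these $b$, Lemma 3 shows that the state of $a$ in its relay is fresh for $b$ for at least $99\%$ of the flags $a$. A pair $(a,b)$ with both freshness properties gives a member of $\mathcal D$.

Thus at least $0.49|A|\cdot7M/30\ge|A|M/10$ members of $\mathcal D$ have $\varphi(\lambda(b))=1$, and
$$\big|\mathbb E(-1)^{\varphi(\xi)}\big|\le(1-2\theta)^{|A|M/10}\le e^{-d}.$$
By Fourier inversion, each value of $\xi$ has probability at most $2^{-d}(1+2^de^{-d})\le2\cdot2^{-d}$.

Now condition also on all detours outside $\mathcal D$, which does not affect the distribution of $\xi$. For $i>j$, equation (3) expresses $\sigma_i$ as $\xi_i$ plus a function of $\sigma_{j+1},\dots,\sigma_{i-1}$. So each value of $(\sigma_{j+1},\dots,\sigma_R)$ forces one value of $(\xi_{j+1},\dots,\xi_R)$, and the claim follows. ∎

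*Proof of Theorem 3.* At the end of a phase, call a state of $Y_i$ *stale* if it is fresh for fewer than three quarters of the variables in $A$. By Lemma 3 and Markov's inequality, the fraction of stale states of each $Y_i$ is at most $4(0.01+10^{-4})<1/20$.

The pointer skips a stage $i$ whose block is not exhausted only if $\sigma_i$ is stale. The stale states and the exhausted blocks are determined by the history. By Lemma 4, the conditional expected number of such stages skipped in one move is at most $\sum_{r\ge1}2\cdot20^{-r}<1$.

There are at most $4Q/|A|+R/1000+1\le R/500$ phases. The expected total advance of the pointer is therefore at most $2R/500+R/1000=R/200$. So it reaches $R$ with probability at most $1/100$.

If it does not, apply Lemma 4 to the last phase. The output is determined by the history, so it shows $\sigma_R$ in $Y_R$ with probability at most $2/R$. Allowing for collisions, the success probability is at most $1/100+o(1)$. The same holds after conditioning on the absence of collisions. ∎

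Theorems 2 and 3, together with Proposition 1, prove part 1 of Theorem 1.

### 5.3 CP-Nets of Large Indegree

**Theorem 4.** *For all $k\ge1$, $\mathrm{Opt}_{\rm rand}(n,k)=\Omega(n\min\{n,2^{k/2}\})$.*

*Proof.* Let $L=\lfloor\min\{n/2,2^{k/2}\}\rfloor$. Since $\mathrm{Opt}_{\rm rand}\ge n$, we may assume $L\ge100$. Choose distinct variables $u_1,\dots,u_L$ and bits $z_1,\dots,z_L$ uniformly at random. Let $u_i$ prefer $1$ exactly when $z_i=1$ and $x[u_h]=z_h$ for all $h$ with $\max\{1,i-k\}\le h<i$. All other variables prefer $0$. Then $z[u_i]=z_i$.

Consider an algorithm with at most $nL/100$ queries, and extend it to query every variable at its output. It now makes at most $Q=\lfloor nL/50\rfloor$ queries.

Keep a pointer $j$, initially $0$. A query $(u_i,x)$ with $i>j$ is a *hit* if $x[u_h]=z_h$ for all $h$ with $\max\{j+1,i-k\}\le h<i$. A hit moves the pointer to $i$, and it is *long* if $i-j>k$. A query on a variable outside $\{u_1,\dots,u_j\}$ is answered with $0$ unless it is a hit. If the output is correct, the pointer reaches $L$.

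Up to a long hit on $u_i$, the run coincides with the run on the CP-net in which $u_{i-k},\dots,u_L$ prefer $0$ unconditionally. That run depends only on the first $i-k-1$ pairs $(u_h,z_h)$. Each of its queries is on $u_i$ and matches the $k$ preceding bits with probability at most $(2/n)2^{-k}$. So a long hit occurs with probability at most $2QL2^{-k}/n\le1/25$.

Now prescribe the times of all hits and their pointer increments $\Delta_1,\dots,\Delta_r\le k$, with sum $L$. Under this prescription, the query at the time of the $a$th hit is determined by the first $\Delta_1+\dots+\Delta_{a-1}$ pairs. Given those pairs, it is the prescribed hit with probability at most $(2/n)2^{1-\Delta_a}$. Since $\sum_{\Delta\ge1}2^{1-\Delta}(3/2)^\Delta=6$, the probability of reaching $L$ without a long hit is at most
$$\Big(\frac23\Big)^L\sum_r\binom Qr\Big(\frac{12}n\Big)^r\le\Big(\frac23\Big)^Le^{0.24L}<\frac1{25}.$$
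So the algorithm succeeds with probability at most $2/25$. ∎

Together with Proposition 1, this proves part 2 of Theorem 1.

## 6 The Complexity of Deterministic Search

Both proofs in this section use the same kind of adversary. Every variable is either *free* or *fixed*, and initially all are free. Queries on free variables are answered with $0$. A fixed variable $v$ has a value $z[v]$ and a function $f_v$, from which queries on it are answered.

An outcome *matches* a set of fixed variables if it agrees with $z$ on that set. A free variable $v$ is *open* if some set $P$ of at most $k$ fixed variables is matched by no query on $v$ so far. Initially all variables are open, and an open variable stays open until it is queried or fixed.

An open variable can be fixed with either value. For $z[v]=0$, let it prefer $0$ unconditionally. For $z[v]=1$, let it prefer $1$ exactly on the outcomes matching $P$. Both choices respect the earlier answers and keep the CP-net acyclic and $k$-bounded. If all remaining free variables prefer $0$, the optimal outcome extends $z$. Consequently, **no correct algorithm can stop while some variable is open.**

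### 6.1 Arbitrary Indegree

**Theorem 5.** *For all $k\ge1$, $\mathrm{Opt}_{\rm det}(n,k)=\Omega(n\min\{n,2^k\log n\})$.*

*Proof.* By Theorems 2 and 3 and monotonicity in $k$, we may assume $\frac1{20}\log n<k\le\log n$. Put
$$\ell=\lfloor k/2\rfloor-1,\qquad w=2^\ell,\qquad r=\ell-1,\qquad B=\lfloor n/20\rfloor.$$
Then $n^{1/40}/4\le w\le\sqrt n$, $r=\Theta(\log n)$ and $4^\ell\ge2^{k-3}$. It suffices to keep a variable open through
$$Q=\min\big\{\lfloor4^\ell rn/10\rfloor,\ B\lfloor n/10\rfloor\big\}$$
queries.

The adversary maintains *levels* $0,\dots,\ell$. Level $\ell$ consists of $w$ fixed variables, and every other level consists of two. The queries are divided into phases $0,1,2,\dots$ of length $B$. Before phase $j$, the adversary *renews* every level $i$ such that $2^i$ divides $j$, from the highest to the lowest. To renew a level, it fixes the required number of open variables and lets them replace the previous members. Their values are chosen as follows.

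*Level $\ell$.* All queries asked so far become *old* and receive weight $1/r$. Later queries have weight $1$ until they become old in turn. The values are chosen so that, for any set of at most $r$ old queries, some pair of variables in level $\ell$ is matched by none of these queries.

Such values exist. A set of at most $r$ queries divides the $w$ variables into at most $2^r=w/2$ classes, on each of which all these queries are constant. Two variables in one class with different values form a suitable pair. Random values fail to provide one with probability at most $2^{-w/2}$, and there are at most $(n^2+1)^r<2^{w/2}$ sets to consider.

*Level $i<\ell$.* Let $W_i$ be the total weight of the queries so far that match all of the current levels $i,\dots,\ell-1$. Let $W_\ell$ be the total weight of all queries. Among the four assignments to the two new variables, choose one with $W_i\le W_{i+1}/4$.

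We claim that between renewals of level $i$,
$$W_i\le4^{i-\ell}Q/r+2^{i+1}B.$$
For $i=\ell$ this holds because at most $2^\ell B$ queries are not old. For $i<\ell$, the bound for $i+1$ gives $W_i\le4^{i-\ell}Q/r+2^iB$ just after the renewal. Until level $i$ is next due, the higher levels and the weights do not change, and at most $2^iB$ queries are added. This proves the claim. In particular, $W_0\le n/5$ throughout every phase.

Consider a free variable whose queries contribute less than $1$ to $W_0$. Fewer than $r$ of its queries match the levels $0,\dots,\ell-1$, and all of those are old. Adding a suitable pair from level $\ell$ gives a set of $2\ell+2\le k$ fixed variables matched by none of its queries. So it is open.

Up to phase $j\le n/10$, at most $5j+2\ell+w\le n/2+o(n)$ variables have been fixed. Hence at least $n/4$ variables are open throughout the phase. This also suffices for the next renewal. ∎

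Together with Proposition 1, this proves part 3 of Theorem 1. It also shows that randomization can help.

**Corollary 1.** *If $2^k=\Theta(n/\log n)$, then $\mathrm{Opt}_{\rm det}(n,k)=\Theta(n^2)$, whereas $\mathrm{Opt}_{\rm rand}(n,k)=O(n^2\log\log n/\log n)$.*

### 6.2 The Role of Universal Sets

The upper bound in Proposition 1(2) uses universal sets. The next result shows that a deterministic algorithm must pay for them even when only the optimal outcome is wanted.

**Theorem 6.** *If $2\le2^k\le n^{1/5}$, then $\mathrm{Opt}_{\rm det}(n,k)>\frac n2\,U(\lfloor\sqrt n\rfloor,k)$.*

*Proof.* Let $t=\lfloor\sqrt n\rfloor$ and $u=U(t,k)$. Suppose at most $nu/2$ queries are asked. Divide them into at most $6u$ phases of at most $n/10$ queries each. Before each phase, the adversary fixes $2^k$ disjoint groups of $t$ open variables. In total it fixes at most $6u2^kt=o(n)$ variables.

At this point, at least $n/2-o(n)$ other variables are free and have been queried fewer than $u$ times. For each such $v$, the queries on $v$ are not universal on any of the new groups. So every group contains $k$ variables with an assignment that these queries miss. If the new values are uniformly random, one of these assignments is realized with probability at least $1-(1-2^{-k})^{2^k}>1-1/e$, and then $v$ is open.

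Some choice of values therefore leaves at least $0.3n$ variables open. At least $0.2n$ of them stay open throughout the phase, which is enough to continue. ∎

For $2\le2^k\le n^{1/5}$, we thus have
$$\tfrac12\,n\,U(\lfloor\sqrt n\rfloor,k)<\mathrm{Opt}_{\rm det}(n,k)\le\mathrm{Learn}_{\rm det}(n,k)\le n\,U(n-1,k)+nk\lceil\log n\rceil.$$
In this range, narrowing the factor-$k$ gap in part 3 of Theorem 1 from either side would improve the corresponding bound for universal sets.

## 7 Conclusion

We compared finding the best outcome of an unknown acyclic CP-net with learning the network from swap queries. For $1\le k\le\frac1{20}\log n$, the two tasks have the same randomized complexity, $\Theta(n2^k\log n)$. The cost of finding the best outcome stops growing at $\Theta(n^2)$. It has reached this value when $2^k\ge n/\log n$ for deterministic algorithms, and when $2^k\ge n^2$ for randomized ones.

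Two gaps remain. The deterministic bounds differ by a factor of up to $k$, which Theorem 6 ties to the open problem on universal sets when $2^k\le n^{1/5}$. For $\frac1{20}\log n<k<2\log n$, the randomized complexity lies between $\Omega(n2^{k/2})$ and $O(n\min\{n,2^k\log n\})$, and we have not determined it. Our lower bounds also rely on the restriction to swaps. We do not know how much faster the best outcome can be found when arbitrary outcomes may be compared.
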